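# Sparsity Limits of the Non-Negative Orthogonal Matching Pursuit, With and Without Preconditioning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask for which $s$ the non-negative Orthogonal Matching Pursuit (OMP), run on an $n\times k$ matrix, can recover every non-negative $s$-sparse vector without selecting a wrong atom. We first give a necessary and sufficient condition for such recovery. We use it to show that $s\le 91\sqrt n$ for every non-negative matrix with $k\ge 2n$, so the coherence guarantee of Bruckstein, Elad and Zibulevsky already reaches the optimal order. We then allow an arbitrary preconditioner. If the normalized preconditioned matrix amplifies the energy of non-negative $s$-sparse vectors by at most a constant $\kappa$, and $k\ge4\kappa n$, then $s=O(n^{3/5})$. The assumption on the energy is automatic if recovery tolerates a fixed relative error in the selection step. The bound follows from an inequality for a mean-square coherence, which we show to be sharp up to a logarithmic factor. Whether the exponent $3/5$ is attained by redundant matrices remains open.**

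## I. Introduction

This paper studies the greedy solution of a linear system $Dz=b$, where $D\in\mathbb R^{n\times k}$ and the unknown $z$ is sparse and non-negative. Bruckstein, Elad and Zibulevsky [1], [2] proposed a non-negative variant of the OMP for this task. It recovers $z$ whenever

$$\|z\|_0<\frac12\Big(1+\frac1{\mu(D)}\Big),\tag{1}$$

where $\mu$ is the mutual coherence (see also [3]). Non-negative matrices tend to be highly coherent, so these authors replaced the system by $PDz=Pb$, for example with a matrix $P$ that centers the columns. They left open what an optimal $P$ could achieve.

For $k\ge2n$, the Welch bound [4] keeps (1) below $O(\sqrt n)$ for every $P$. In contrast, the non-negative solution can be unique up to about $n/2$ non-zeros [5], and random binary matrices come within a logarithmic factor of this [6]. Is the gap caused by the coherence analysis or by the algorithm? How much of it could a preconditioner close?

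Known negative results for the signed OMP concern particular random matrices, as in [7]. Non-negativity brings a further difficulty. The algorithm looks only at positive inner products, so negative correlations between atoms appear harmless. Balla [8] proved that when $k\ge3n$, an upper bound of order $1/s$ on the inner products of $k$ unit vectors forces $s=O(n^{2/3})$, and that this exponent is sharp. To go below $n^{2/3}$, one must therefore show that negative correlations also make the algorithm fail. We show that they do, through the least-squares step.

We consider the type of recovery guaranteed by (1): all non-negative $s$-sparse vectors are found, and no wrong atom is ever selected. Our results are the following.

- Without preconditioning, every non-negative matrix with $k\ge2n$ has $s\le91\sqrt n$. This order is attained when $k$ is polynomial in $n$ (Theorem 2).
- With any preconditioner, $s=O_\kappa(n^{3/5})$, provided that $k\ge4\kappa n$ and the normalized matrix $\Phi$ obeys $\|\Phi z\|_2^2\le\kappa\|z\|_2^2$ on non-negative $s$-sparse vectors (Theorem 4). For the weak OMP, this inequality follows from recovery itself (Corollary 1).
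- The coherence inequality behind the exponent $3/5$ is sharp up to a logarithmic factor (Theorems 3 and 5). The example that shows this is not underdetermined.

The results do not apply to typical signals, or to runs that are allowed to correct mistakes in additional iterations.

Section II characterizes exact recovery. Section III treats non-negative matrices, and Section IV treats preconditioned ones.

## II. Non-Negative OMP: An Exact Recovery Condition

In this section we derive the counterpart of Tropp's exact recovery condition [9] for the non-negative OMP. It differs from earlier conditions in two respects:

- Tropp's condition adds the absolute values of certain least-squares coefficients, and the conditions for the non-negative lasso in [10] use their signed sum. Ours adds only the positive ones.
- Unlike the coherence condition of [1]–[3], it is necessary as well as sufficient.

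Let $\Phi$ be $D$ or $PD$ with its columns $\phi_j$ scaled to unit $\ell_2$-norm, and let $G=\Phi^T\Phi$. We write $v=v^+-v^-$ for the positive and negative parts of $v$, and $\mathbf 1_V$ for the indicator of a set $V$. Vectors indexed by a subset are extended by zeros. Unmarked norms are Euclidean or spectral.

Given $b=\Phi z$ with $z\ge0$, the algorithm starts from $\hat z=0$ and $r=b$. While $r\ne0$, it selects an index maximizing $\phi_j^Tr$, computes the non-negative least-squares fit $\hat z$ on all selected atoms, and sets $r=b-\Phi\hat z$. Previously selected atoms have $\phi_i^Tr\le0$, with equality on the support of $\hat z$. Hence

$$\|r\|^2=\sum_i z_i\,\phi_i^Tr,\tag{2}$$

so the maximum is positive and each selection is new. We call $\Phi$ **$s$-exact** if, for every $z\ge0$ with $\|z\|_0\le s$ and every way of breaking ties, the algorithm selects only indices in the support of $z$ and returns $z$.

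Our condition is

$$\Phi_S\text{ has full column rank and }\ \|(\Phi_S^\dagger\phi_j)^+\|_1<1\qquad\text{for all }|S|\le s,\ j\notin S.\tag{3}$$

*Lemma 1:* Assume (3), and let $|T\cup V|\le s$ and $j\notin T\cup V$. There is a vector $c$ supported on $T\cup V$ and non-negative outside $T$, such that $u=\phi_j-\Phi c$ satisfies

$$\|c^+\|_1<1,\qquad u^T\Phi c=0,\qquad \phi_i^Tu=0\ \ (i\in T),\qquad\phi_i^Tu\le0\ \ (i\in V).\tag{4}$$

Moreover, if $z\ge0$ and $0<\|z\|_0\le s$, then the maximum of $Gz$ is attained only on the support of $z$.

*Proof:* Choose $c$ to minimize $\|\phi_j-\Phi c\|$ under the stated constraints. The last three relations in (4) are its optimality conditions. They show that $c$ is the unconstrained least-squares solution on $T\cup\operatorname{supp}c$, so (3) gives the first relation.

For the second claim, take $T=\emptyset$ and $V=\operatorname{supp}z$. The maximum $M$ of $Gz$ on $V$ is positive because $z^TGz>0$. Thus $(Gz)_j\le c^TGz<M$ for $j\notin V$. □

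The second claim is a sparse form of Frostman's maximum principle in potential theory, and we refer to it by that name.

*Theorem 1:* The matrix $\Phi$ is $s$-exact if and only if (3) holds.

*Proof:* Assume (3). Suppose that all selections so far lie in $S=\operatorname{supp}z$ and that $r\ne0$. For $j\notin S$, apply Lemma 1 with $T=\operatorname{supp}\hat z$ and $V=S\setminus T$. The vector $r=\Phi(z-\hat z)$ has positive coefficients on $V$, so $u^Tr\le0$. Therefore

$$\phi_j^Tr\le\sum_{i\in V}c_i\,\phi_i^Tr<\max_{i\in S}\phi_i^Tr,$$

where the maximum is positive by (2). The next selection is thus in $S$. The algorithm stops within $|S|$ steps, and linear independence gives $\hat z=z$.

Conversely, let $\Phi$ be $s$-exact. A non-zero $s$-sparse null vector $v$ would give two signals $v^+\ne v^-$ with the same data. This proves the rank condition.

We prove the inequality by induction on $|S|$. Put $c=\Phi_S^\dagger\phi_j$ and $V=\{i:c_i>0\}$, which we may assume to be non-empty. Write $S\setminus V=\{t_1,\dots,t_m\}$, and set

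$$H=(\Phi_S^T\Phi_S)^{-1},\qquad v=H\mathbf 1_V .$$

The least-squares coefficients of $\phi_i$ on $S\setminus\{i\}$ are $-H_{il}/H_{ii}$. The induction hypothesis therefore gives $v_i>0$ for $i\in V$. Consequently, for large $M$ the signal

$$z=v+\sum_{a=1}^mM^{m+1-a}e_{t_a}$$

is positive on $S$. We claim that the algorithm begins by selecting $t_1,\dots,t_m$.

Suppose it has selected $t_1,\dots,t_{a-1}$. For large $M$, the least-squares coefficients of $\Phi z$ on these atoms are positive, so the sign constraints are inactive. If $a\le m$, the residual is $M^{m+1-a}(h+O(1/M))$, where $h$ is the component of $\phi_{t_a}$ orthogonal to the selected atoms. For $i\notin\{t_1,\dots,t_a\}$, the ratio $\phi_i^Th/\|h\|^2$ is one of the least-squares coefficients of $\phi_i$ on this proper subset of $S$. It is less than $1$ by induction, while the ratio for $i=t_a$ equals $1$. This proves the claim.

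After these $m$ steps the residual is $\Phi v$. Its inner product with each atom of $V$ is $1$, and with $\phi_j$ it is $c^T\mathbf 1_V=\|c^+\|_1$. Exactness forces the latter to be less than $1$. □

## III. Non-Negative Matrices Without Preconditioning

We now suppose that $G$ has non-negative entries, as is the case when $D\ge0$ and no preconditioner is used. The coherence may be arbitrarily close to $1$. To handle nearly parallel atoms, we weigh each coefficient by the squared distance of its atom from the one being approximated. Fix $j$ and put

$$d_i=1-G_{ji}=\tfrac12\|\phi_j-\phi_i\|^2,\qquad d=\min_{i\ne j}d_i .$$

By (3), $0<d_i\le1$.

*Lemma 2:* Let $\Phi$ be $s$-exact with $G\ge0$ entrywise. Let $j\notin S$, $|S|\le s-1$, $c=\Phi_S^\dagger\phi_j$ and $u=\phi_j-\Phi c$. Then

$$\|u\|^2\ge d,\qquad\sum_{i\in S}|c_i|d_i\le2\|u\|^2.\tag{5}$$

*Proof:* Since $G\ge0$,

$$\|u\|^2=1-\sum_ic_iG_{ji}\ \ge\ (1-\|c^+\|_1)+\sum_ic_i^+d_i .$$

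The right side is at least $d$, and at least $\sum c_i^+d_i$. It remains to prove that $\sum c_i^-d_i\le\sum c_i^+d_i$.

Let $T=\{i:c_i<0\}$. Let $\nu$ minimize $\frac12\nu^TG\nu-\sum\nu_id_i$ over non-negative vectors supported on $T$, and put $f=G\nu\ge0$. Optimality gives $f_i\ge d_i$ on $T$, with equality on the support of $\nu$. Hence $G(\nu+e_j)$ equals $1$ on that support, and equals $1+f_j$ at $j$. The maximum principle yields

$$f_i\le f_j+d_i\qquad(i\ne j).$$

Finally, $u^T\Phi\nu=0$ means that $f_j=\sum c_if_i$. Therefore

$$\sum c_i^-d_i\le\sum c_i^-f_i=\sum c_i^+f_i-f_j\le\sum c_i^+d_i .\qquad\square$$

*Theorem 2:* Let $k>n$, and let $\Phi$ be $s$-exact with $G\ge0$ entrywise. Then

$$s\le64\sqrt{\frac{n(k-1)}{k-n}} .\tag{6}$$

In particular, $s\le91\sqrt n$ if $k\ge2n$.

*Proof:* We may assume $s\ge20$. Fix $j$ and put $\eta=20/s$. Among all sets $S\not\ni j$ with $|S|\le s-1$, choose one minimizing

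$$F(S)=\operatorname{dist}(\phi_j,\operatorname{span}\Phi_S)^2+\eta^2d^2\sum_{i\in S}\frac1{d_i}.$$

Let $c$ and $u$ be as in Lemma 2. Comparison with the single atom nearest to $\phi_j$ gives $\|u\|^2\le2d+\eta^2d\le3d$.

We first bound $|S|$. If $i\in S$ and $c_i\le1/2$, then

$$u'=\frac{u-c_i(\phi_j-\phi_i)}{1-c_i}$$

is the residual of an approximation of $\phi_j$ on $S\setminus\{i\}$. From $u^T(\phi_j-\phi_i)=\|u\|^2$ we obtain $\|u'\|^2\le\|u\|^2+8c_i^2d_i$. Minimality of $F$ then implies $|c_i|d_i\ge\eta d/3$. This inequality is immediate when $c_i>1/2$. By (5),

$$|S|\le18/\eta=0.9s\le s-2 .$$

We may therefore add any index $l\notin S\cup\{j\}$ to $S$. The distance of $\phi_l$ from the span of $\Phi_S$ is at most $\sqrt{2d_l}+\sqrt{3d}\le\sqrt{10d_l}$. Adding $l$ thus lowers the first term of $F$ by at least $(\phi_l^Tu)^2/(10d_l)$. Minimality gives

$$|\phi_l^Tu|\le\sqrt{10}\,\eta d\le\frac{64}s\|u\|^2 .$$

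This also holds for $l\in S$, and $\phi_j^Tu=\|u\|^2$. Hence every null vector $\delta$ of $\Phi$ satisfies

$$|\delta_j|\le\frac{64}s\sum_{l\ne j}|\delta_l|\qquad\text{for all }j.\tag{7}$$

Let $\Pi$ be the orthogonal projection onto the null-space. Apply (7) to $\delta=\Pi e_j$, for which $\sum_{l\ne j}\delta_l^2=\Pi_{jj}(1-\Pi_{jj})$. The Cauchy–Schwarz inequality gives

$$\Pi_{jj}\le(64/s)^2(k-1)(1-\Pi_{jj}).$$

Summing over $j$ yields $k-n\le(64/s)^2(k-1)n$, which is (6). □

Two comments are in order.

- The order $\sqrt n$ is attained. For a prime $q$ and $m<q$, DeVore's binary matrices [11] have size $q^2\times q^{m+1}$ and coherence at most $m/q$. Pad them with zero rows, delete surplus columns, and apply (1). For fixed $a$ and $2n\le k\le n^a$, the best $s$ over all non-negative matrices is thus $\Theta(\sqrt n)$.
- Inequality (7) is the null-space estimate that [1] derives from the one-sided coherence, with $64/s$ in place of that coherence. So for $s\ge20$, an estimate of this form is also *necessary* for the greedy algorithm to succeed on a non-negative matrix. The passage from such estimates to a square-root limit is known [12], [13].

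## IV. Preconditioned OMP Performance

### A. The Gain and Its Consequences

Preconditioning can create negative entries in $G$, and the proof of Lemma 2 then fails. We now allow any $\Phi$, and say that its **gain** is at most $\kappa$ if

$$\|\Phi z\|^2\le\kappa\|z\|^2\qquad\text{for all }z\ge0\text{ with }\|z\|_0\le s.\tag{8}$$

Necessarily $\kappa\ge1$. This is the upper half of a restricted isometry property, required only on the signals to be recovered. Under the coherence condition (1), one may take $\kappa=3/2$.

Write $G=I+Q-N$, where $Q$ and $N$ are the positive and negative parts of $G-I$.

*Lemma 3:* Let $\Phi$ be $s$-exact with gain at most $\kappa$.

1. For $m\le s$, the $m$-th largest entry in any row of $Q$ is at most $2\kappa/m$.
2. Let $|T|\le s$, and suppose that the entries $G_{jl}$, $l\in T$, have the same sign. If $\Pi_T$ denotes the projection onto the span of $\Phi_T$, then $\sum_{l\in T}G_{jl}^2\le\kappa\|\Pi_T\phi_j\|^2\le\kappa$.

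*Proof:* For the first claim, let $V$ consist of $m$ indices with $Q_{ji}\ge t>0$. Let $x$ minimize $\frac12x^TGx-\kappa\|x\|_1$ over $[0,1]^V$. Comparison with $\mathbf 1_V$ gives $\|x\|_1\ge m/2$, and optimality gives $Gx\le\kappa$ on the support of $x$. By the maximum principle, $tm/2\le(Gx)_j\le\kappa$.

For the second claim, put $x_l=|G_{jl}|$ on $T$. Then $\|x\|^2=|\phi_j^T\Phi x|\le\|\Pi_T\phi_j\|\sqrt\kappa\,\|x\|$. □

The next lemma contains the main mechanism. Once the atoms in $T$ have been fitted, $\phi_j$ competes through its component orthogonal to them. If those atoms are negatively correlated with $\phi_j$, forming this component tends to *add* them to $\phi_j$. It then inherits their positive correlations with the rest of the signal.

From here on $s$ exceeds a suitable absolute constant. Put

$$\beta=\kappa s^{-2/3},\qquad K=34\kappa,\qquad w_{jl}=\begin{cases}\min(N_{jl}^2,\kappa/s)&\text{if }N_{jl}\ge\beta,\\0&\text{otherwise.}\end{cases}$$

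*Lemma 4:* Let $\Phi$ be $s$-exact with gain at most $\kappa$. Suppose that $|V|\le s/2$, and that all entries of $\psi=G\mathbf 1_V$ are at most $K$. Let $j\notin V$ satisfy $G_{ji}\le2\beta$ for all $i\in V$, and put $\Gamma=\kappa(3K+\psi_j^-)$. Then, for every index set $A$,

$$\sum_{l\in A}w_{jl}\psi_l^+\le\Gamma\Big(\frac8s\sum_{l\in A}N_{jl}+6\sqrt{\frac\kappa s}\,\log_2s\Big).\tag{9}$$

*Proof:* Let $\lambda>0$, and let $T$ be a non-empty set of at most $s/2$ indices satisfying $\beta\le N_{jl}\le\lambda\psi_l$. In particular, $\beta\le\lambda K$. Take $c$ and $u$ from Lemma 1. The inequality $u^T\Phi\mathbf 1_V\le0$ gives

$$\psi_j\le c^T\psi\le K-\sum_{l\in T}c_l^-\psi_l .$$

Consequently,

$$\|\Phi c\|^2=\sum_ic_iG_{ji}\le2\beta+\sum_{l\in T}c_l^-N_{jl}\le\lambda(3K+\psi_j^-).$$

Since $\Pi_T\phi_j=\Pi_T\Phi c$, Lemma 3 yields

$$\sum_{l\in T}N_{jl}^2\le\Gamma\lambda.\tag{10}$$

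Call $l$ exceptional if $N_{jl}\ge\beta$ and $N_{jl}\psi_l>8\Gamma/s$. Every other index has $w_{jl}\psi_l^+\le8\Gamma N_{jl}/s$, which accounts for the first term in (9).

For exceptional indices, the ratio $N_{jl}/\psi_l$ lies in $[1/s,s]$. Divide them into at most $3\log_2s$ classes of the form $\lambda/2<N_{jl}/\psi_l\le\lambda$. In such a class, $N_{jl}^2>4\Gamma\lambda/s$. The class has fewer than $s/4$ members, since otherwise $\lceil s/4\rceil$ of them would violate (10). Thus (10) applies to the whole class and gives $\sum N_{jl}\psi_l\le2\Gamma$. Since $w_{jl}\le\sqrt{\kappa/s}\,N_{jl}$, summing over the classes gives the second term. □

### B. The Limit for General Preconditioners

We now choose $V$ at random. If $G$ has too much energy in its negative entries, then $\psi$ fluctuates too much for (9) to hold.

*Theorem 3:* There is an absolute constant $C$ with the following property. If $\Phi$ is $s$-exact with gain at most $\kappa$, and $k_0=\max(k,s^{8/5})$, then

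$$\sum_{j\ne l}\min\Big(G_{jl}^2,\frac\kappa s\Big)\le C\kappa^2\,k\,k_0\,s^{-5/3}.\tag{11}$$

*Proof:* For bounded $s$ the claim is trivial, so let $s$ be large. Put $p=s/(4k_0)\le s^{-3/5}$.

We first dispose of the entries not counted by $w$. By Lemma 3, the row sums of $Q$ are at most $2\kappa(k/s+1+\ln s)$. The matrix $N$ is symmetric and entrywise non-negative, and $I+Q-N$ is positive semidefinite. Hence

$$\|N\|=\lambda_{\max}(N)\le1+\|Q\|\le\kappa/p.\tag{12}$$

The entries with $0<N_{jl}<\beta$ therefore contribute at most $\beta k\kappa/p=4\kappa^2kk_0s^{-5/3}$ to (11). The positive entries of a row contribute at most

$$2\kappa\sqrt{\kappa/s}\,(1+\ln s)+4\kappa^2k/s^2\le\kappa^2k_0s^{-5/3}.$$

Define $W$ by $\sum_{j,l}w_{jl}=2Wk$. It remains to prove that $pW=O(\kappa^2s^{-2/3})$, and we may assume

$$pW\ge\kappa^2s^{-2/3}.\tag{13}$$

Repeatedly delete an index whose row sum in the remaining part of $w$ is less than $W$. Each deletion removes less than $2W$ from the total. A non-empty set $A$ therefore survives, with $\sum_{i\in A}w_{li}\ge W$ for all $l\in A$. Include each element of $A$ in $V$ independently with probability $p$. Denote the indicators by $\xi_i$, and put $\psi=G\mathbf 1_V$.

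*The fluctuations of $\psi$.* Fix $l\in A$, let $\xi'$ be an independent copy of $\xi$, and put

$$X=\sum_{i\in A}(\xi_i-\xi_i')\sqrt{w_{li}} .$$

The function $a\mapsto\mathbb E|\sum(\xi_i-\xi_i')a_i|$ is convex and even in each coordinate, so it is non-decreasing in each $|a_i|$. It follows that $2\,\mathbb E|\psi_l|\ge\mathbb E|X|$. Also, $\mathbb EX^2\ge pW\ge\kappa/s$, and hence

$$\mathbb EX^4\le3(\mathbb EX^2)^2+(\kappa/s)\,\mathbb EX^2\le4(\mathbb EX^2)^2 .$$

Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\frac12\sqrt{pW}$. Since $\sum_{l\in A}\mathbb E\psi_l=p\,\mathbf 1_A^TG\mathbf 1_A\ge0$, we conclude that

$$\sum_{l\in A}\mathbb E\psi_l^+\ge\tfrac18|A|\sqrt{pW}.\tag{14}$$

*An upper bound on $\psi$.* By Lemma 3, for every $l$,

$$\sum_{i\in V}Q_{li}\le2\kappa|V|/s+2\kappa Y_l,\qquad Y_l=\sum_{m\le s}\frac{\xi_{(m)}}m,$$

where $\xi_{(m)}$ indicates whether $V$ contains the position of the $m$-th largest entry of row $l$. With $e^t=p^{-1/2}$, we have $\mathbb Ee^{tY_l}\le\exp(\sqrt p\,(1+\ln s))\le2$. Thus $\Pr(Y_l>16)\le2p^8$.

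Let $\mathcal E$ be the event that $|V|\le s/2$ and that $Y_l\le16$ for all $l$. Since $\mathbb E|V|\le s/4$, Chernoff's bound gives

$$\Pr(\mathcal E^c)\le e^{-s/12}+2kp^8\le s^{-3}.$$

On $\mathcal E$, every subset $V'\subset V$ satisfies $G\mathbf 1_{V'}\le1+33\kappa\le K$. As $\psi_l^+\le|V|$ and $\mathbb E|V|^2\le s^2$, we also have $\mathbb E[\psi_l^+;\mathcal E^c]\le s^{-1/2}$.

*Application of Lemma 4.* For $j\in A$, put

$$B_j=\{j\}\cup\{i:Q_{ji}>2\beta\},\qquad\psi^{(j)}=G\mathbf 1_{V\setminus B_j}.$$

Lemma 3 gives $|B_j|\le s^{2/3}+1\le s$. If $w_{jl}>0$, then $l\notin B_j$, and so $\psi_l^{(j)}\ge\psi_l-\sum_{i\in V\cap B_j}Q_{li}$. The last sum has expectation at most $2\kappa p(1+\ln s)$. For such $l$, therefore,

$$\mathbb E\big[(\psi_l^{(j)})^+;\mathcal E\big]\ge\theta_l:=\big(\mathbb E\psi_l^+-s^{-1/2}-2\kappa p(1+\ln s)\big)^+ .$$

By (13), the two subtracted terms total at most $\sqrt{pW}/16$. Hence (14) gives

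$$\sum_{l\in A}\theta_l\ge\tfrac1{16}|A|\sqrt{pW}.\tag{15}$$

On $\mathcal E$, Lemma 4 applies to $j$ and $V\setminus B_j$. Put $R_j=p\sum_{l\in A}N_{jl}$. Then $\mathbb E(\psi_j^{(j)})^-\le R_j$, and also $6\sqrt{\kappa/s}\log_2s\le\kappa/(ps)$. Taking expectations in (9), we obtain

$$\sum_{l\in A}w_{jl}\theta_l\le\frac\kappa{ps}(102\kappa+R_j)(8R_j+\kappa).$$

By (12), $\sum_{j\in A}R_j^2\le\kappa^2|A|$. Summing over $j\in A$, and using (15) and the symmetry of $w$, gives

$$\tfrac1{16}W\sqrt{pW}\le\frac{927\kappa^3}{ps}.$$

Thus $(pW)^{3/2}=O(\kappa^3/s)$, as required. □

*Theorem 4:* There is an absolute constant $C'$ with the following property. If $\Phi\in\mathbb R^{n\times k}$ is $s$-exact with gain at most $\kappa$, and $k\ge4\kappa n$, then

$$s\le C'\max\big\{(\kappa^2n)^{3/5},\ \kappa^{15}\big\}.$$

In particular, $s=O(n^{3/5})$ for fixed $\kappa$.

*Proof:* Consider the off-diagonal entries of a row of $G$ that have a given sign and whose squares exceed $\kappa/s$. By Lemma 3 there are fewer than $s$ of them, and their squares sum to at most $\kappa$. Since $G$ has trace $k$ and rank at most $n$, Theorem 3 gives

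$$\frac{k^2}n\le\|G\|_F^2\le3\kappa k+C\kappa^2kk_0s^{-5/3}.$$

Using $k\ge4\kappa n$, we get $k/(4n)\le C\kappa^2k_0s^{-5/3}$. If $k_0=k$, this says that $s^{5/3}\le4C\kappa^2n$. If $k_0=s^{8/5}$, it implies $s^{1/15}\le C\kappa$. □

The gain assumption is needed only for matrices on which the algorithm succeeds with almost no margin. Following [14], let the *$\gamma$-weak* algorithm, $0<\gamma<1$, select any atom whose inner product with the residual is at least $\gamma$ times the largest one.

*Corollary 1:* Let $k\ge8n/(1-\gamma)$. For any $D$ and any invertible $P$, if every run of the $\gamma$-weak non-negative OMP recovers every non-negative $s$-sparse vector without a wrong selection, then $s=O_\gamma(n^{3/5})$.

*Proof:* Ordinary runs are weak runs, so $\Phi$ is $s$-exact. Let $2\le|U|\le s$, and let the maximum $M$ of $G\mathbf 1_U$ be attained at $i\in U$. For the signal $\mathbf 1_{U\setminus\{i\}}$, the wrong atom $i$ has inner product $M-1$, and no atom has more than $M+1$. Hence $M-1<\gamma(M+1)$, and $M\le2/(1-\gamma)$. This bound also holds when $|U|=1$.

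Given $|S|\le s$ and $l\in S$, take $U=\{i\in S:G_{li}>0\}$. It follows that the restriction of $I+Q$ to $S$ has row sums at most $2/(1-\gamma)$. So (8) holds with $\kappa=2/(1-\gamma)$, and Theorem 4 applies. □

### C. An Extremal Example

Condition (1) requires squared inner products of order $s^{-2}$. For $k\ge s^{8/5}$, Theorem 3 permits a mean square of order $s^{-5/3}$. We now show that this larger value really occurs.

*Theorem 5:* For all large $s$ there is an $s$-exact square matrix $\Phi$ with $k\ge s^{8/5}$ columns and gain at most $2$, such that

$$\sum_{j\ne l}\min\Big(G_{jl}^2,\frac1s\Big)\ge10^{-5}\,k^2s^{-5/3}(\ln s)^{-1/3}.\tag{16}$$

*Proof:* Put

$$\alpha=10^{-4}/s,\qquad\tau=(s^2\ln s)^{-1/3},\qquad k=\lfloor1/(100\alpha\tau)\rfloor .$$

Take a random graph on $k$ vertices with edge probability $\alpha/\tau$. Let $E$ have zero diagonal, entries $\alpha-\tau$ on edges, and entries $\alpha$ elsewhere. Its entries lie in $[-\tau,\alpha]$, have mean zero, and have variance at most $\alpha\tau$. With probability tending to one, three properties hold.

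First, $\|E\|\le1/2$. Indeed, consider a symmetric $k\times k$ matrix whose independent centered entries are bounded by $\tau$ and have variance at most $\sigma^2$. By [15], its norm is at most $(2+o(1))\sigma\sqrt k$ with probability tending to one, provided that $k\sigma^2/(\tau^2\ln^4k)\to\infty$. This applies with $\sigma^2=\alpha\tau$.

Second, $\sum E_{jl}^2\ge k^2\alpha\tau/2$, by concentration of the number of edges.

Third, every principal submatrix $E_S$ with $|S|\le s$ satisfies

$$\|E_Sv\|_1\le\frac{\|v\|_\infty}{20\tau}\qquad\text{for all }v.\tag{17}$$

To see this, fix $|S|=s$ and sign vectors $x,y$. Then $x^TE_Sy$ is a sum of independent centered terms bounded by $2\tau$, with total variance at most $2s^2\alpha\tau$. By Bernstein's inequality, it exceeds $1/(20\tau)$ with probability at most $e^{-4s\ln s}$. There are at most $(4k)^s\le e^{2s\ln s}$ choices of $S,x,y$.

Fix such an $E$ and let $\Phi=(I+E)^{1/2}$. This matrix is invertible, its gain is at most $3/2$, and it satisfies (16) because $\tau^2\le1/s$. It remains to verify the inequality in (3).

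Let $g$ be the restriction to $S$ of column $j\notin S$ of $E$. The vector $\Phi_S^\dagger\phi_j$ is the fixed point of the contraction $c\mapsto c'=g-E_Sc$. It therefore suffices to show that this map preserves the closed set

$$\mathcal K=\big\{c:\ \|c^+\|_1\le\tfrac12,\quad c\le\tau\mathbf 1,\quad\|(c+2\tau\mathbf 1)^-\|_1\le\tfrac12\big\},$$

which contains $0$. Write $c\in\mathcal K$ as $c=u-v$, where $v=(c+2\tau\mathbf 1)^-$. Then $\|u\|_\infty\le2\tau$, so $\|E_Su\|_1\le1/10$ by (17). The entries of $g+E_Sv$ lie in $[-3\tau/2,\,3\alpha/2]$. Since $c'=(g+E_Sv)-E_Su$,

$$\|(c')^+\|_1\le\tfrac32s\alpha+\tfrac1{10}\le\tfrac12,\qquad\|(c'+2\tau\mathbf 1)^-\|_1\le\tfrac1{10}.$$

Finally, each entry of $c'=g-E_Sc^++E_Sc^-$ is at most $\alpha+\tau/2+\alpha(2s\tau+\frac12)\le\tau$. Thus $c'\in\mathcal K$, and Theorem 1 completes the proof. □

This behavior can be produced by the centering of [1]. Let $U$ have $k$ orthonormal columns spanning $\mathbf 1^\perp\subset\mathbb R^{k+1}$, and put

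$$D=\frac{\mathbf 1_{k+1}\mathbf 1_k^T+U\Phi}{k+1},\qquad P=I-\frac{1-\epsilon}{k+1}\mathbf 1_{k+1}\mathbf 1_{k+1}^T .$$

Then $D$ is non-negative with unit column sums, and the normalized Gram matrix of $PD$ tends to $I+E$ as $\epsilon\to0$. Condition (3), the gain bound $2$ and inequality (16) all hold strictly for $\Phi$, so they hold for the normalized $PD$ when $\epsilon$ is small.

The example has full column rank. It proves that the exponent in Theorem 3 cannot be improved, but it does not prove the same for Theorem 4.

## V. Conclusions

Non-negativity can make a sparse solution unique up to a linear number of non-zeros. We have shown that the non-negative OMP, when required to avoid every wrong atom, stops much earlier on redundant systems. Its limit on non-negative matrices is of order $\sqrt n$, so the coherence guarantee of [1] loses only a constant factor on the best such matrices. A preconditioner of bounded gain cannot take the algorithm beyond $n^{3/5}$, and no preconditioner at all can do so for its weak version.

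Two questions remain. Can the gain assumption be removed for the algorithm with exact selection? Lemma 2 handles clusters of nearly parallel atoms, and Lemma 4 handles negative correlations, but we have not been able to treat both at once. And is $n^{3/5}$ attained, up to logarithms, by redundant matrices? The proof of Theorem 5 indicates what to look for: a Gram matrix of low rank whose positive entries are very small and whose negative entries form a sparse, random-like graph.
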